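# Distribution-Free Matrix Prediction at Oracle Length: Which Missing Patterns Allow It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the missing patterns from which an exchangeable matrix can be predicted by sets that are both valid and as short as an oracle's. The pattern consists of an arbitrary fixed design, together with further missingness that may depend on the matrix in any way. We give a polynomial-time method with finite-sample average coverage for every design, every missing mechanism and every exchangeable distribution. Its length converges to the oracle length, with no assumption on rank or smoothness, whenever the observed graph keeps diverging degrees and an almost spanning component under vanishing rates of further missingness. We prove that this condition is also necessary. The same condition characterizes universally consistent matrix completion. Degrees may diverge arbitrarily slowly, and no sampling probabilities or overlap conditions are involved.

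## 1 Introduction

### 1.1 Problem set up

Let $\mathcal R,\mathcal C\subset\mathbb N$ index the rows and columns of a matrix $A$, with $|\mathcal R|=|\mathcal C|=n\ge3$. The two sets are either equal (the *network case*) or disjoint (the *rectangular case*). Entries are indexed by $\Omega=\{(i,j)\in\mathcal R\times\mathcal C:i\ne j\}$.

**Assumption 1 (Matrix exchangeability).** We have $A_{ij}=f(\xi_i,\xi_j,\zeta_{\{i,j\}})$, where the latent variables $\xi,\zeta$ are i.i.d. Uniform$(0,1)$ and $f:[0,1]^3\to[0,1]$ is measurable. In the network case, $f$ is symmetric in its first two arguments.

By the Aldous–Hoover theorem (Aldous, 1981), a submatrix of an infinite exchangeable array with values in $[0,1]$ is a mixture of such models. Our coverage guarantees pass to mixtures.

Write $M_{ij}=1$ if $A_{ij}$ is missing and $M_{ij}=0$ otherwise.

**Assumption 2 (Missing pattern).** There is a known, nonrandom *design* $G\subset\Omega$, and $M_{ij}=1$ outside $G$. Inside $G$, the mask $M$ may depend on $A$ and on the latent variables in any way. In the network case, $G$ and $M$ are symmetric.

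We call missingness inside $G$ *nonresponse*. Taking $G=\Omega$ gives the missingness model of Shao and Zhang (2023). A pattern independent of $A$, as in Du et al. (2025), becomes a design with no nonresponse once we condition on it.

The goal is to construct sets $\mathcal I_{ij}$ for the entries outside $G$ that are always valid, and that are asymptotically shortest whenever the design permits.

### 1.2 Valid and short prediction in the classical setting

For i.i.d. regression data, validity and length can be handled separately. Conformal prediction calibrates any score (Vovk et al., 2005). A consistent estimate of the conditional distribution supplies a score whose sets approach the shortest possible ones (Sadinle et al., 2019). Both steps rely on the test point being distributed like a training point.

### 1.3 The matrix setting

A fixed design obstructs both steps. It typically has no symmetry, so residuals at observed and missing entries need not be exchangeable. Reweighting does not help, because an entry outside $G$ has probability zero of being observed.

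Estimation faces a separate difficulty. Latent positions are determined only up to a change of coordinates. A fit can be accurate on the observed entries while using different coordinates in different parts of the design. It then fails on the entries between those parts.

### 1.4 Related work

Shao and Zhang (2023) obtain row-conditional coverage for one entry under arbitrary missingness. They show that only trivial sets remain once an $\alpha$ fraction of entries is missing adversarially. Gui et al. (2023) ask for valid and short intervals without model assumptions. They treat a fixed matrix with independently sampled entries, and their coverage bound depends on how well the sampling probabilities are estimated.

Du et al. (2025) construct valid entrywise p-values for patterns independent of $A$. Their scores use fully observed blocks, which sparse designs may lack. Lunde et al. (2026) assume that the matrix and mask are jointly exchangeable. They prove finite-sample coverage for sampled entries, and asymptotic coverage for missing entries under a graphon model of the mask. To our knowledge, no earlier work identifies the patterns for which validity is compatible with oracle length.

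For point estimation, the closest result is that of Chatterjee (2020). He shows that all bounded low-rank matrices can be stably completed exactly when the limit graphon of the pattern is nonzero almost everywhere. This excludes sparse patterns and missing blocks, and he asks for sparse and non-asymptotic analogues. We give such analogues for exchangeable matrices.

Other results need more structure in the pattern or the matrix. Heiman et al. (2014) and Bhojanapalli and Jain (2014) require the second singular value of the pattern to be small relative to its degree. Chen et al. (2024) allow arbitrary patterns for additive and rank-one matrices. Fernández-Val et al. (2021) study nuclear norm estimation in a latent variable model, assuming overlap and summable singular values. Borgs et al. (2021) estimate graphons without smoothness from sparse random graphs.

Our estimator combines `softImpute` (Mazumder et al., 2010), the weighted trace norm (Salakhutdinov and Srebro, 2010) and a max-norm constraint. We use Grothendieck's inequality as in Srebro and Shraibman (2005) and Guédon and Vershynin (2016). Our duality between edge weights and Euclidean embeddings follows the idea of Sun et al. (2006).

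### 1.5 Our contributions

First, we give a necessary and sufficient condition on the design for valid prediction at oracle length (Theorem 2.1). It applies to dense, sparse and irregular designs alike.

Second, we prove a finite-sample error bound for a convex completion method that holds uniformly over all $f$ and all missing mechanisms (Theorem 3.1). The bound is computed from the mask alone, so it can be used for calibration.

Third, we build from this bound a single method that is valid for every design and attains oracle length whenever any method does (Theorems 3.2–3.4). All proofs are in the Supplemental Material.

## 2 Understanding the problem

### 2.1 Coverage validity and oracle length

Fix $\alpha\in(0,1)$. Prediction sets may be randomized. We use the average coverage of Gui et al. (2023), with the design held fixed. A method is **valid** if, for every $f$ and every missing mechanism,
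$$
\frac1{|\Omega\setminus G|}\sum_{(i,j)\notin G}\mathbb P(A_{ij}\in\mathcal I_{ij})\ge1-\alpha .
$$
Its **length** is the expected Lebesgue measure of $\mathcal I_{ij}$, averaged over the same entries.

An oracle knows $f,\xi_i,\xi_j$ and includes the value $y$ with probability $c(\xi_i,\xi_j,y)$. The **oracle length** is
$$
\ell^*(f)=\inf\Big\{\mathbb E\int_0^1c(\xi_i,\xi_j,y)\,dy:\ 0\le c\le1,\ \ \mathbb E\,c(\xi_i,\xi_j,A_{ij})\ge1-\alpha\Big\}.
$$
Without nonresponse, no valid method is shorter. Indeed, for $(i,j)\notin G$ the variable $\zeta_{\{i,j\}}$ is independent of the data and the $\xi$'s. Hence the average of $\mathbb P(y\in\mathcal I_{ij}\mid\xi_i=x,\xi_j=x')$ over these entries is a feasible $c$.

### 2.2 Two obstructions

View a set of entries as a bipartite graph on $V=\mathcal R\sqcup\mathcal C$, which has $2n$ vertices in both cases. Call $(i,j)\in\Omega$ **$D$-obstructed** if, in the graph of observed entries,

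1. row $i$ or column $j$ has degree less than $D$, or
2. row $i$ and column $j$ lie in different components.

Measure nonresponse by its **rate**
$$
\rho=\min\Big\{\frac1n\sum_{v\in V}h_v:\ h\ge0,\ \ \mathbb P(M_{ij}=1)\le h_i+h_j\ \text{ for all }(i,j)\in G\Big\}.
$$
The rate is small if a few rows and columns drop out and every other entry is lost with small probability. It places no restriction on the dependence among losses, or on their dependence on $A$.

**Definition 2.1.** A sequence of designs $(G_n)$ is **resilient** if, for every $D$ and every sequence of missing mechanisms with $\rho\to0$, the expected number of $D$-obstructed pairs is $o(n^2)$.

This is a property of the graphs alone. In the network case it is unchanged if asymmetric deletions are allowed, since symmetrizing a deletion at most doubles its rate.

Our main result says that these two obstructions are the only ones.

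**Theorem 2.1 (Characterization of missing patterns).** *Let $|\Omega\setminus G_n|\ge\kappa n^2$ for a fixed $\kappa>0$. The following are equivalent.*

*(a) The sequence $(G_n)$ is resilient.*

*(b) Some method is valid for every $n$ and satisfies $\limsup_n\mathrm{length}\le\ell^*(f)$, for every $f$ and every sequence of mechanisms with $\rho\to0$.*

*(c) Some estimator satisfies $n^{-2}\sum_\Omega\mathbb E\big(\widehat A_{ij}-\mathbb E[A_{ij}\mid\xi_i,\xi_j]\big)^2\to0$, for every $f$ and every sequence of mechanisms with $\rho\to0$.*

*Under (a), both (b) and (c) are achieved in polynomial time.*

Here are three families of resilient designs.

**Regular designs with any spectral gap.** Let $G$ be $d$-regular with second singular value at most $(1-\gamma)d$. Here $\gamma>0$ is fixed and $d\to\infty$ at any speed. For $x\in\mathbb R^V$,
$$
\frac1{nd}\sum_G(x_i-x_j)^2\ge\frac\gamma{n^2}\sum_\Omega(x_i-x_j)^2. \tag{1}
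$$
Nonresponse removes at most $\rho nd$ edges in expectation, so most degrees remain large. Summing (1) over the indicators of the remaining components shows that at most $\rho n^2/\gamma$ pairs are separated in expectation.

**Block and staggered designs.** Suppose a fixed fraction of the rows and a fixed fraction of the columns lie entirely in $G$. After $o(n^2)$ deletions, most of these rows and columns remain in one component. Most vertices keep order $n$ neighbors in that component.

**Small batches with single links.** Take disjoint complete $d\times d$ blocks, $d\to\infty$, indexed by the vertices of a $d$-regular graph with spectral gap bounded below. Add a perfect matching with one entry for each ordered pair of adjacent blocks. When $\rho\to0$, most blocks stay almost connected and most links survive, so the design is resilient. Its own spectral gap tends to zero.

In contrast, two complete halves joined by one entry form a connected design with large degrees that is not resilient.

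## 3 Our method and theoretical justifications

### 3.1 General framework: completion with a distribution-free error bound

Let $Y_{ij}\in[0,1]$ be a fixed measurable function of $A_{ij}$. Write its conditional mean through the singular value decomposition,
$$
W(x,x')=\mathbb E[Y_{ij}\mid\xi_i=x,\xi_j=x']=\sum_k\sigma_k\phi_k(x)\psi_k(x').
$$
The kernel $W$ may be arbitrarily rough, so we aim at its soft-thresholded version
$$
W_\tau(x,x')=\sum_k(\sigma_k-\tau)_+\,\phi_k(x)\psi_k(x').
$$
For each $f$, we have $\|W-W_\tau\|_2^2=\sum_k\min(\sigma_k,\tau)^2\to0$ as $\tau\to0$.

A *weighting* $w$ is a nonnegative function on $\Omega$. Its *marginals* are its row and column sums. We write $w(M)=\sum w_{ij}M_{ij}$, and $w(S)$ for the weight of a set $S$.

**Definition 3.1.** A weighting $P$ is **$(D,L)$-spread** if it has total mass one, entries at most $1/(nD)$, and marginals in $[1/(2n),L/n]$. A weighting $Q$ is **$K$-connecting** if its marginals are at most $K/n$ and
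$$
\sum_\Omega Q_{ij}(x_i-x_j)^2\ge\frac1{n^2}\sum_\Omega(x_i-x_j)^2\qquad\text{for all }x\in\mathbb R^V. \tag{2}
$$

Both weightings are nonrandom. They may put weight outside $G$, where it counts as missing. Set $\theta=1/(KD^{1/3})$ and minimize
$$
\sum_\Omega(P_{ij}+\theta Q_{ij})\Big[\big\{(1-M_{ij})Y_{ij}-\langle a_i,b_j\rangle\big\}^2+\tau|a_i|^2+\tau|b_j|^2\Big] \tag{3}
$$
over vectors $a_i,b_j\in\ell^2$ with $|a_i|^2,|b_j|^2\le1/\tau$. This is a convex program in their $2n\times2n$ Gram matrix. Let $\widehat X_{ij}=\langle a_i,b_j\rangle$ at any feasible point whose objective is within $1/n$ of the minimum.

**Theorem 3.1 (Distribution-free completion).** *There is an absolute constant $c_0\ge1$ with the following property. Let $\tau\in(0,1/2]$ and $D,L,K\ge1$. Let $P$ be $(D,L)$-spread and $Q$ be $K$-connecting. For every $f$, with probability at least $1-e^{-n/(LD)}$, simultaneously for all masks $M$,*
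$$
\sum_\Omega(n^{-2}+P_{ij})\big\{\widehat X_{ij}-W_\tau(\xi_i,\xi_j)\big\}^2\le\varepsilon:=\tau^{-c_0}\big\{Q(M)+KD^{1/3}P(M)+KD^{-1/6}\big\}. \tag{4}
$$

**Remark 3.1.** The weighting $P$ forces the fitted vectors to be correct up to a slowly varying rotation. The weighting $Q$ forces these rotations to agree. For a regular design without nonresponse, (1) allows $P=\mathbb 1_G/(nd)$ and $Q=P/\gamma$. Then (3) is `softImpute` with a norm constraint, and $\varepsilon=\tau^{-c_0}\gamma^{-1}D^{-1/6}$ for any $D\le d$.

### 3.2 Polynomial-time algorithms

#### 3.2.1 Algorithm 1: Weights from the design

**Input:** $G$ and integers $D,L,K\in[2,n-1]$.

1. Visit the rows in order. If a row has at least $D$ design entries in columns used fewer than $LD$ times so far, use $D$ of them, each with weight $1/D$. Otherwise the row *fails*, and spreads unit weight evenly over its entries in $\Omega$.
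2. Repeat with rows and columns exchanged. Let $P_{D,L}$ be the sum of the two weightings, divided by $2n$.
3. By semidefinite programming, find a $K$-connecting $Q_K$ that minimizes $Q(\Omega\setminus G)$ to within $1/n$.

**Lemma 3.1.** *The weighting $P_{D,L}$ is $(D,L)$-spread. If $(G_n)$ is resilient, then for every $D$,*
$$
\lim_{L\to\infty}\limsup_nP_{D,L}(\Omega\setminus G_n)=0,\qquad\lim_{K\to\infty}\limsup_nQ_K(\Omega\setminus G_n)=0 .
$$

#### 3.2.2 Algorithm 2: Completion + calibration

Theorem 3.1 shows that fitted values are close to one fixed function of $(\xi_i,\xi_j)$, at observed and missing entries alike. We can therefore calibrate on the observed entries, whether or not $W_\tau$ is close to $W$.

**Input:** $G$, $M$, the observed entries, $\alpha$, and $\kappa$ with $0<\kappa\le|\Omega\setminus G|/n^2$.

Put $N=\lfloor n^{1/10}\rfloor$. A *candidate* consists of $D,L,K,m,1/\tau\in\{2,\dots,N\}$ and $t\in N^{-1}\mathbb Z\cap[-2N,2N]$. For each candidate:

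1. Split $[0,1]$ into $m$ equal bins, and let $l(y)$ be the bin containing $y$. For each bin $l$, solve (3) with $Y_{ij}=\mathbb 1\{l(A_{ij})=l\}$, $P=P_{D,L}$ and $Q=Q_K$. Call the result $\widehat X^{(l)}$.
2. Let $\chi(x)=\min\{1,(t-x)_+/\tau\}$. The candidate's set at $(i,j)$ omits bin $l$ with probability $\chi(\widehat X^{(l)}_{ij})$.
3. With $\varepsilon$ from (4), *accept* the candidate if
$$
\sum_{M_{ij}=0}P_{ij}\,\chi\big(\widehat X_{ij}^{(l(A_{ij}))}\big)+P(M)+\frac4\tau\sqrt{\frac{m\varepsilon}\kappa}+\frac1n\le\alpha. \tag{5}
$$

**Output:** sets drawn from the accepted candidate with the smallest mean length over $\Omega\setminus G$, given the data. If none is accepted, output $[0,1]$.

**Theorem 3.2 (Finite-sample validity).** *For every $n$, design, $f$ and missing mechanism, and every fixed $S\subset\Omega$ with $|S|\ge\kappa n^2$,*
$$
\frac1{|S|}\sum_S\mathbb P(A_{ij}\in\mathcal I_{ij})\ge1-\alpha .
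$$
*In particular, Algorithm 2 is valid. Moreover, fewer than $\kappa n^2$ individual entries have coverage below $1-\alpha$.*

**Theorem 3.3 (Oracle length and consistency).** *Let $(G_n)$ be resilient, let $\kappa$ be fixed, and let $\rho\to0$. For every $f$, Algorithm 2 satisfies $\limsup_n\mathrm{length}\le\ell^*(f)$.*

*For estimation, take $Y=A$, choose $D,L,K,1/\tau\in\{2,\dots,N\}$ to minimize $\tau+\varepsilon$, and clip $\widehat X$ to $[0,1]$. This estimator satisfies Theorem 2.1(c).*

### 3.3 Fundamental limit

One smooth model exhibits both obstructions. Let $f^\circ$ generate
$$
A_{ij}=\xi_i+\xi_j+\omega_{\{i,j\}}\pmod 1,
$$
where the $\omega$'s are i.i.d. with density $g(y)=1+\frac12\cos2\pi y$.

**Theorem 3.4 (Fundamental limit).** *Let $f=f^\circ$, and let $M$ be independent of the latent variables. Suppose the expected number of $D$-obstructed pairs outside $G$ is $\beta n^2$. Then every valid method has length at least $\ell^*(f^\circ)+c_\alpha9^{-D}\beta^2$. Every estimator has risk at least $c\,9^{-D}\beta^2$ in the sense of Theorem 2.1(c). Here $c>0$ is absolute, and $c_\alpha>0$ depends only on $\alpha$.*

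*Proof of Theorem 2.1.* Theorems 3.2 and 3.3 show that (a) implies (b) and (c). Suppose (a) fails. Take $D$ and mechanisms witnessing the failure, and draw the masks independently of the latent variables. In expectation, at most $\rho n^2+2nD$ obstructed pairs lie inside $G$. Hence $\beta$ is bounded below along a subsequence, and Theorem 3.4 rules out (b) and (c). ∎

## 4 Discussion

For exchangeable matrices, valid prediction at oracle length needs only diverging degrees and connectivity, provided both survive a small amount of nonresponse. Four limitations should be kept in mind.

First, the correction in (5) is conservative. The constant $c_0$ can be extracted from the proof, but we have not optimized it, and Algorithm 2 is nontrivial only at very large degrees. We make no claim about its numerical performance.

Second, Theorem 3.2 covers every large fixed set of entries and all but $\kappa n^2$ single entries. It does not cover one prescribed entry, nor give the row-conditional guarantee of Shao and Zhang (2023). Whether these can be had at oracle length on every resilient design is open.

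Third, validity is uniform in $f$ and holds at every nonresponse rate. Convergence of the length is pointwise in $f$ and assumes $\rho\to0$.

Fourth, necessity uses the requirement that a method tolerate vanishing nonresponse. We do not characterize the designs that suffice when nonresponse is excluded altogether, although Theorem 3.1 still gives a quantitative sufficient condition there.

# Supplemental Material

We use symmetrization and three classical inequalities.

- **Grothendieck.** The supremum of $|\sum\Theta_{jj'}\langle x_j,x'_{j'}\rangle|$ over vectors of norm at most one is at most twice its supremum over scalars in $[-1,1]$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\epsilon_t$ be independent uniform signs. If the maps $\varphi_t$ are 1-Lipschitz and vanish at zero, then $\mathbb E\sup_x|\sum\epsilon_t\varphi_t(x_t)|\le2\,\mathbb E\sup_x|\sum\epsilon_tx_t|$ over any bounded set of $x$.
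- **Bounded differences** (McDiarmid, 1989). If changing the $x$-th independent input changes $Z$ by at most $d_x$, each tail of $Z-\mathbb EZ$ beyond $u$ has probability at most $\exp(-2u^2/\sum d_x^2)$.

We apply the last inequality to the independent blocks $(\xi_x,(\zeta_{\{x,y\}})_{y<x})$, for $x\in\mathcal R\cup\mathcal C$. Changing block $x$ affects only entries containing the index $x$.

## A Proof of Theorem 3.1

Write $X\lesssim X'$ if $X\le\tau^{-c}X'$ for an absolute $c$. Since $\tau\le1/2$, this absorbs numerical constants.

Let $p_i,q_j$ be the row and column marginals of $P$, set to zero outside $\mathcal R,\mathcal C$ respectively. Put $T_{ij}=P_{ij}/p_i$ and $T'_{ji}=P_{ij}/q_j$. Spreadness and Cauchy–Schwarz give
$$
D\le n,\qquad p_i,q_j\le\frac1D,\qquad T_{ij},T'_{ji}\le\frac2D,\qquad\sum_j\Big(\sum_iP_{ij}^2\Big)^{1/2}\le D^{-1/2}. \tag{6}
$$
The last bound also holds with rows and columns exchanged.

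Call a function $Z\ge0$ of the latent variables **small** if $\mathbb EZ\lesssim D^{-1/2}$ and changing block $x$ changes $Z$ by $\lesssim p_x+q_x$. We have $\sum_x(p_x+q_x)^2\le4L/n$. So a small variable satisfies $Z\lesssim D^{-1/2}$ with probability at least $1-e^{-n/(LD)}$.

After discarding a null set of latent values, Parseval's identity gives $\sum_k\sigma_k^2\phi_k(x)^2\le1$ and $\sum_k\sigma_k^2\psi_k(x)^2\le1$. Order the singular values decreasingly and put
$$
\lambda_k=(\sigma_k-\tau)_+,\qquad\mu_k=\min(\sigma_k,\tau),\qquad s=\#\{k:\sigma_k>\tau/2\}\le4/\tau^2 .
$$
For $k\le s$ we have $|\phi_k|,|\psi_k|\le2/\tau$. Since $\lambda_k\le\sigma_k^2/\tau$, the vectors
$$
a_i^*=(\sqrt{\lambda_k}\,\phi_k(\xi_i))_k,\qquad b_j^*=(\sqrt{\lambda_k}\,\psi_k(\xi_j))_k
$$
are feasible in (3). They satisfy $X^*_{ij}:=\langle a_i^*,b_j^*\rangle=W_\tau(\xi_i,\xi_j)$, so $|W_\tau|\le1/\tau$.

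For any $(a,b)$, write $X_{ij}=\langle a_i,b_j\rangle$. Define the complete-data loss and its excess by
$$
F_w(a,b)=\sum w_{ij}\big[(Y_{ij}-X_{ij})^2+\tau|a_i|^2+\tau|b_j|^2\big],\qquad\Delta_w(a,b)=F_w(a,b)-F_w(a^*,b^*).
$$

### A.1 Neighborhood averages have low complexity

For weights $w_t\ge0$ on a finite set, let $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}|\sum_tw_t\epsilon_tF(t)|$. For matrices $B,B'$ whose rows have $\ell^1$ norm at most one, define
$$
\mathcal G(B,B')=\Big\{t\mapsto\Big\langle\sum_jB_{tj}x_j,\sum_jB'_{tj}x'_j\Big\rangle:\ |x_j|,|x'_j|\le1\Big\},\qquad r(B)=\sum_j\Big(\sum_tw_t^2B_{tj}^2\Big)^{1/2}.
$$

**Lemma A.1.** *For $[-1,1]$-valued classes, the class of products satisfies $\mathrm{Rad}(\mathcal F\mathcal F')\le4\,\mathrm{Rad}(\mathcal F)+4\,\mathrm{Rad}(\mathcal F')$. Also, $\mathrm{Rad}(\mathcal G(B,B'))\le8r(B)+8r(B')$.*

*Proof.* Write $FF'=(F+F')^2/4-(F-F')^2/4$. The map $x\mapsto x^2/4$ is 1-Lipschitz on $[-2,2]$, so contraction gives the first claim.

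For the second, fix the signs and use Grothendieck's inequality to pass to scalars. The scalar class is a product of two linear classes. The first has complexity $\sum_j\mathbb E|\sum_tw_t\epsilon_tB_{tj}|\le r(B)$, and the second has complexity at most $r(B')$. ∎

For feasible $b$, put $\beta_{ik}=\sum_jT_{ij}\psi_k(\xi_j)b_j$.

**Lemma A.2.** *Let $h_{ij}=h(\xi_i,\xi_j,\zeta_{\{i,j\}})$ satisfy $|h|\lesssim1$ and have conditional mean $\sum_k\nu_k\phi_k(\xi_i)\psi_k(\xi_j)$. There is a small $Z$ such that, for all feasible $b$,*
$$
\Big|\sum_ip_i\Big|\sum_jT_{ij}h_{ij}b_j\Big|^2-\sum_ip_i\sum_k\nu_k^2|\beta_{ik}|^2\Big|\le Z .
$$

*Proof.* Rescale so that $|h|\le1$ and $|b_j|\le1$. Put $H_{jj'}=\sum_k\nu_k^2\psi_k(\xi_j)\psi_k(\xi_{j'})$, which lies in $[-1,1]$ by Parseval. The difference to be bounded is at most
$$
Z=\sup_{|x_j|,|x'_j|\le1}\Big|\sum_{i,j,j'}p_iT_{ij}T_{ij'}(h_{ij}h_{ij'}-H_{jj'})\langle x_j,x'_{j'}\rangle\Big| .
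$$
Terms containing a given index $x$ have total weight at most $p_x+2q_x$. This gives the bounded differences.

Terms with $j=j'$ have total weight at most $2/D$. In all other nonzero terms, $i,j,j'$ are distinct. Let $S$ contain each index independently with probability $1/2$. The sum over distinct triples is eight times the average over $S$ of its restriction to $i\in S$ and $j,j'\notin S$. By convexity, it suffices to bound the expected supremum of each restricted sum.

Fix $S$ and $(\xi_j)_{j\notin S}$. The rows of $B_{ij}=T_{ij}h_{ij}\mathbb 1\{j\notin S\}$, for $i\in S\cap\mathcal R$, are then independent. For $j\ne j'$, the conditional mean of $h_{ij}h_{ij'}$ is $H_{jj'}$. Up to $O(1/D)$, the restricted sum is therefore the centered version of
$$
\sum_{i\in S}p_i\Big\langle\sum_jB_{ij}x_j,\sum_jB_{ij}x'_j\Big\rangle .
$$
With weights $p_i$, (6) gives $r(B)\le D^{-1/2}$. Symmetrization and Lemma A.1 bound the expected supremum by $32D^{-1/2}$. ∎

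### A.2 Near-minimizers are built from neighborhood averages

Call $u_i=(u_{ik})_{k\le s}$ and $v_j=(v_{jk})_{k\le s}$ a **smooth pair** if
$$
u_{ik}=\sum_jT_{ij}x_{jk},\qquad v_{jk}=\sum_iT'_{ji}x'_{ik}
$$
for some vectors $x_{jk},x'_{ik}$ of norm at most $2\tau^{-3/2}$. The class of smooth pairs is nonrandom. For such a pair, put
$$
\tilde a_i=\sum_{k\le s}\phi_k(\xi_i)u_{ik},\qquad\tilde b_j=\sum_{k\le s}\psi_k(\xi_j)v_{jk}.
$$
All of $u_i,v_j,\tilde a_i,\tilde b_j$ have norm $\lesssim1$.

**Lemma A.3.** *There is a small $Z_1$ such that every feasible $(a,b)$ has a smooth pair with*
$$
\sum P_{ij}(X_{ij}-X^*_{ij})^2+\frac\tau8\,\delta^2\le\Delta_P(a,b)+Z_1,
$$
*where $\delta^2=n^{-1}\sum_i|a_i-\tilde a_i|^2+n^{-1}\sum_j|b_j-\tilde b_j|^2$.*

*Proof.* Write $\|a\|_p^2=\sum p_i|a_i|^2$ and $\|b\|_q^2=\sum q_j|b_j|^2$. Define
$$
e_{ij}=Y_{ij}-X^*_{ij},\qquad e'_{ij}=Y_{ij}-\sum_{k\le s}\sigma_k\phi_k(\xi_i)\psi_k(\xi_j),
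$$
and let $g_i=\sum_jT_{ij}e_{ij}b_j$ and $g'_i=\sum_jT_{ij}e'_{ij}b_j$. Expanding the square gives
$$
\Delta_P(a,b)=\sum P_{ij}(X_{ij}-X^*_{ij})^2+\Phi(a,b)-\Phi(a^*,b^*), \tag{7}
$$
where
$$
\begin{aligned}
\Phi(a,b)&=\tau\|a\|_p^2+\tau\|b\|_q^2-2\sum P_{ij}e_{ij}X_{ij}\\
&=\tau\|a-g/\tau\|_p^2+\tau\|b\|_q^2-\|g\|_p^2/\tau .
\end{aligned} \tag{8}
$$

*The term at $(a^*,b^*)$.* Its mean is $2\sum_k\lambda_k(\tau-\mu_k)=0$. Its summands are independent unless they share an index, so its variance is $\lesssim\sum_x(p_x+q_x)^2\le4/D$. Thus $|\Phi(a^*,b^*)|$ is small.

*A bound on $g$ and $g'$.* Apply Lemma A.2 to $e$ and $e'$. Up to a small error, uniformly in $b$,
$$
\|g\|_p^2+3\|g'\|_p^2=\sum_ip_i\sum_kc_k|\beta_{ik}|^2,
$$
where $c_k=\mu_k^2$ for $k\le s$ and $c_k=4\sigma_k^2$ for $k>s$. In both cases $c_k\le\min(\tau^2,4\sigma_k^2)$.

The vectors $z_j=(\sqrt{c_k}\,\psi_k(\xi_j))_k$ are independent, with $|z_j|^2\le4$ and $\mathbb E\,z_j\otimes z_j=\mathrm{diag}(c)$. Put $\eta_i=\|\sum_jT_{ij}z_j\otimes z_j-\mathrm{diag}(c)\|_{\rm HS}$. Then
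$$
\sum_kc_k|\beta_{ik}|^2=\Big\|\sum_jT_{ij}z_j\otimes b_j\Big\|_{\rm HS}^2\le\Big\|\sum_jT_{ij}z_j\otimes z_j\Big\|_{\rm op}\sum_jT_{ij}|b_j|^2\le(\tau^2+\eta_i)\sum_jT_{ij}|b_j|^2 .
$$
By independence, $\mathbb E\eta_i\le4(\sum_jT_{ij}^2)^{1/2}\le4\sqrt{2/D}$. Changing $\xi_x$ changes $\sum p_i\eta_i$ by at most $8q_x$, so this sum is small. Hence, for a small $Z_0$ and all feasible $b$,
$$
\|g\|_p^2+3\|g'\|_p^2\le\tau^2\|b\|_q^2+Z_0. \tag{9}
$$

*The smooth pair.* Take $u_{ik}=(\mu_k/\tau)\beta_{ik}$, which has the required form. Since $e_{ij}-e'_{ij}=\sum_{k\le s}\mu_k\phi_k(\xi_i)\psi_k(\xi_j)$, we have $\tilde a=(g-g')/\tau$. Equations (8) and (9) give
$$
\Phi(a,b)+Z_0/\tau\ \ge\ \tau\|a-g/\tau\|_p^2+3\|g'\|_p^2/\tau\ \ge\ \frac\tau2\|a-\tilde a\|_p^2 .
$$
Exchanging rows and columns gives $v$ and the same bound for $\|b-\tilde b\|_q^2$. Average the two bounds, use $p_i,q_j\ge1/(2n)$, and substitute in (7). ∎

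### A.3 The connecting weights measure misalignment

Let $\Gamma(u,v)=(\langle u_k,v_l\rangle)_{k,l\le s}$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_s)$. Define
$$
J(u,v)=\|\Gamma(u,v)-\Lambda\|_F^2+\sum_{k\le s}\big(\tau|u_k|^2+\tau|v_k|^2-2\mu_k\langle u_k,v_k\rangle\big).
$$
Since $\tau/2\le\mu_k\le\tau$ for $k\le s$,
$$
J(u,v)\ge\|\Gamma(u,v)-\Lambda\|_F^2+\frac\tau2|u-v|^2. \tag{10}
$$

**Lemma A.4.** *There is a small $Z_2$ such that, for all smooth pairs,*
$$
\Big|\Delta_Q(\tilde a,\tilde b)-\sum Q_{ij}J(u_i,v_j)\Big|\le KZ_2 .
$$

*Proof.* Fix $u_i=u$ and $v_j=v$, and write $\Gamma=\Gamma(u,v)$. By orthonormality, the loss at $(i,j)$ has expectation
$$
\mathbb EY_{ij}^2-2\sum_{k\le s}\sigma_k\Gamma_{kk}+\|\Gamma\|_F^2+\tau|u|^2+\tau|v|^2 .
$$
At $(a^*,b^*)$ the expectation is $\mathbb EY_{ij}^2-\|\Lambda\|_F^2$. Since $\sigma_k=\lambda_k+\mu_k$, the difference is $J(u,v)$.

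The quantity to be bounded is therefore a sum of $\lesssim1$ expressions
$$
\sum Q_{ij}\,z_{ij}\,\Pi(u_i,v_j).
$$
Here $z_{ij}$ is a centered function of $(\xi_i,\xi_j,\zeta_{\{i,j\}})$ with $|z_{ij}|\lesssim1$. The factor $\Pi$ is a product of at most two inner products among the vectors $u_{ik},v_{jl}$.

Let $KZ_2$ be the sum of the suprema of their absolute values over smooth pairs. Changing block $x$ changes $Z_2$ by $\lesssim1/n\lesssim p_x+q_x$. It remains to bound $\mathbb EZ_2$.

The matrix $nQ/K$ is doubly substochastic, so it is a convex combination of partial permutation matrices supported on $\Omega$. Each such matrix is a union of paths and cycles on the indices. It thus splits into three sets of entries, within each of which no index is repeated. By convexity, it suffices to treat weight $1/n$ on one such set.

On that set the $z_{ij}$ are independent. Symmetrization and contraction reduce the problem to bounding the Rademacher complexity of the functions $(i,j)\mapsto\Pi(u_i,v_j)$.

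After rescaling, each inner product belongs to some $\mathcal G(B,B')$, where each of $B,B'$ consists of distinct rows of $T$ or of $T'$. Since $T_{ij}/n\le2P_{ij}$ and $T'_{ji}/n\le2P_{ij}$, (6) gives $r(B),r(B')\le2D^{-1/2}$. Lemma A.1 then bounds the complexity of $\Pi$ by $\lesssim D^{-1/2}$. For $\Pi=1$, the complexity is at most $n^{-1/2}\le D^{-1/2}$. ∎

### A.4 Conclusion of the proof

Work on the event $Z_1+Z_2\lesssim D^{-1/2}$. It has the required probability and does not involve $M$. Put
$$
\Xi=Q(M)+KD^{1/3}P(M)+KD^{-1/6}.
$$
Let $(a,b)$ be the computed solution of (3). Replacing $Y$ by $(1-M)Y$ changes $\Delta_w$ by at most $4w(M)/\tau$. Comparison with $(a^*,b^*)$ therefore gives
$$
\Delta_P(a,b)+\theta\Delta_Q(a,b)\le\frac4\tau\{P(M)+\theta Q(M)\}+\frac1n. \tag{11}
$$

We use (11) twice. First, $Q$ has mass at most $K$, so $|\Delta_Q|\lesssim K$ and hence $\Delta_P\lesssim P(M)+D^{-1/3}$. Lemma A.3 yields a smooth pair with
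$$
\sum P_{ij}(X_{ij}-X_{ij}^*)^2+\delta^2\lesssim P(M)+D^{-1/3}\le\Xi. \tag{12}
$$
This proves the $P$-weighted part of (4). It also gives $K\delta\lesssim\Xi$, because $\sqrt{P(M)}\le D^{1/6}P(M)+D^{-1/6}$.

Second, Lemma A.3 gives $\Delta_P\ge-Z_1$. So (11) implies
$$
\Delta_Q(a,b)\lesssim Q(M)+\theta^{-1}\{P(M)+D^{-1/2}\}=\Xi .
$$
The marginal bound on $Q$ and Cauchy–Schwarz give $|\Delta_Q(a,b)-\Delta_Q(\tilde a,\tilde b)|\lesssim K\delta$. By Lemma A.4,
$$
\sum Q_{ij}J(u_i,v_j)\lesssim\Xi. \tag{13}
$$

Apply (2) coordinatewise, and use (10) and (13), to obtain
$$
n^{-2}\sum_\Omega|u_i-v_j|^2\lesssim\Xi. \tag{14}
$$
We have $\|\Gamma(u,u)-\Gamma(u,v)\|_F\le|u|\,|u-v|$. So (10) gives $\|\Gamma(u_i,u_i)-\Lambda\|_F^2\lesssim J(u_i,v_j)$ for every $j$. Applying (2) to the indicator of one vertex shows that every marginal of $Q$ is at least $1/(2n)$. Hence (13) gives
$$
n^{-1}\sum_i\|\Gamma(u_i,u_i)-\Lambda\|_F^2\lesssim\Xi .
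$$
Together with (14), this yields $n^{-2}\sum_\Omega\|\Gamma(u_i,v_j)-\Lambda\|_F^2\lesssim\Xi$. Finally,
$$
\langle\tilde a_i,\tilde b_j\rangle-X^*_{ij}=\sum_{k,l\le s}\phi_k(\xi_i)\{\Gamma(u_i,v_j)-\Lambda\}_{kl}\,\psi_l(\xi_j),
$$
and $n^{-2}\sum_\Omega(X_{ij}-\langle\tilde a_i,\tilde b_j\rangle)^2\lesssim\delta^2\lesssim\Xi$ by (12). This proves (4). ∎

## B Proof of Lemma 3.1

**The weighting $P$.** After step 1 of Algorithm 1, entries are at most $1/D$, row sums equal one, and column sums are at most $L+1$. Step 2 is symmetric. So $P_{D,L}$ has mass one, entries at most $1/(nD)$, and marginals between $1/(2n)$ and $(L+2)/(2n)\le L/n$.

At most $n/L$ columns reach their quota of $LD$ uses, and likewise for rows. Deleting all entries in these rows and columns has rate at most $2/L$. It leaves every failed vertex with degree less than $D$. Also, $P_{D,L}(\Omega\setminus G)$ is at most the fraction of failed vertices.

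If the first limit were false, that fraction would be bounded below along a subsequence with $n,L\to\infty$. These deletions would then contradict resilience.

**The weighting $Q$.** The constant weighting $3/(2n^2)$ is strictly feasible when (2) is read on the orthogonal complement of the constants. By semidefinite duality, the minimum of $Q(\Omega\setminus G)$ equals
$$
\mathrm{val}=\max\Big\{n^{-2}\sum_\Omega|z_i-z_j|^2-K\bar h\Big\},\qquad\bar h=\frac1n\sum_vh_v .
$$
The maximum is over Euclidean vectors $z_v$ and numbers $h_v\ge0$ satisfying
$$
|z_i-z_j|^2\le\mathbb 1\{(i,j)\notin G\}+h_i+h_j\qquad\text{on }\Omega .
$$
Take a maximizer. Since $\mathrm{val}\ge0$, we have $K\bar h\le1+\bar h$, so $\bar h\le1/(K-1)$. The constraints also give $\min(1,|z_i-z_j|)\ge|z_i-z_j|^2-h_i-h_j$. Hence
$$
n^{-2}\sum_\Omega\min(1,|z_i-z_j|)\ge\mathrm{val}.
$$

Label each vertex by $\lfloor\langle\mathbf g,z_v\rangle+U\rfloor$, where $\mathbf g$ is standard Gaussian and $U$ is independent and uniform on $[0,1]$. Two vertices at distance $r$ get different labels with probability $\mathbb E\min(1,r|\mathbf g_1|)$. This lies between $0.3\min(1,r)$ and $r$.

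Delete the design entries whose endpoints have different labels. Entry $(i,j)\in G$ is deleted with probability at most $\sqrt{h_i}+\sqrt{h_j}$. The rate is thus at most $\sqrt{2\bar h}\le\sqrt{2/(K-1)}$. In expectation, at least $0.3\,n^2\,\mathrm{val}$ pairs are disconnected. Resilience therefore forces $\mathrm{val}\to0$ along every sequence with $n,K\to\infty$. ∎

## C Proof of Theorem 3.2

If $N<2$ there are no candidates, so assume $n\ge2^{10}$. Fix a candidate, and let $W^{(l)}$ be the conditional mean of the indicator of bin $l$. For a weighting $w$ of mass one, put
$$
\widehat R_w=\sum w_{ij}\,\chi\big(\widehat X_{ij}^{(l(A_{ij}))}\big),\qquad R_w=\sum w_{ij}\,\chi\big(W_\tau^{(l(A_{ij}))}(\xi_i,\xi_j)\big).
$$
The mean $r=r(m,\tau,t)=\mathbb ER_w$ does not depend on $w$. Let $U$ be uniform on $S$, so that its marginals are at most $1/(\kappa n)$. Given $A$ and $M$, the candidate's average miscoverage on $S$ is $\widehat R_U$.

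By bounded differences, each of
$$
|R_P-r|\le D^{-1/2},\qquad|R_U-r|\le(\kappa D)^{-1/2}
$$
fails with probability at most $2e^{-n/(2LD)}$. If (4) holds for all $m$ bins, then, since $\chi$ is $(1/\tau)$-Lipschitz,
$$
|\widehat R_w-R_w|\le\tau^{-1}\sqrt{m\varepsilon/\kappa}\qquad\text{for }w\in\{P,U\}. \tag{15}
$$
As $\varepsilon\ge1/D$, these bounds give $\widehat R_U\le\widehat R_P+4\tau^{-1}\sqrt{m\varepsilon/\kappa}$.

There are at most $5N^7$ candidates. The probability that any of these bounds fails for any candidate is at most
$$
5N^7(N+4)e^{-n/(2N^2)}\le15n^{0.8}e^{-n^{0.8}/2}\le1/n .
$$
The first two terms of (5) bound $\widehat R_P$ from above. So, outside the failure event, every accepted candidate has $\widehat R_U\le\alpha-1/n$. Taking expectations proves the coverage bound.

For the last claim, the entries with coverage below $1-\alpha$ form a nonrandom set. If it had $\kappa n^2$ or more elements, it would violate the bound just proved. ∎

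## D Proof of Theorem 3.3

**Step 1: thresholding $W_\tau$ approaches the oracle.** Put $c'_l=1-\chi(W_\tau^{(l)})$ and $\ell(m,\tau,t)=m^{-1}\sum_l\mathbb Ec'_l$. We show that for every $\eta>0$ there are $m,\tau,t$ with
$$
r(m,\tau,t)<\alpha,\qquad\ell(m,\tau,t)\le\ell^*(f)+\eta. \tag{16}
$$

Take a nearly optimal oracle rule and mix it slightly with the constant rule $1$, so that its coverage exceeds $1-\alpha$. Approximate it by a continuous $[0,1]$-valued function in $L^1$ of the sum of Lebesgue measure and the law of $(\xi_i,\xi_j,A_{ij})$. Then make it constant in $y$ on each of $m$ small bins. This gives functions $c_l(x,x')\in[0,1]$ with
$$
\sum_l\mathbb E\,c_lW^{(l)}>1-\alpha,\qquad m^{-1}\sum_l\mathbb Ec_l\le\ell^*(f)+\eta .
$$

For any $\tau$, the function $t\mapsto\ell(m,\tau,t)$ is continuous and ranges from one to zero. Choose $t$ so that $\sum_l\mathbb E(c'_l-c_l)=0$. The definition of $\chi$ gives $(c'_l-c_l)(W_\tau^{(l)}-t)\ge-\tau$ pointwise. Hence
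$$
1-r=\sum_l\mathbb E\,c'_lW^{(l)}\ge\sum_l\mathbb E\,c_lW^{(l)}-m\tau-\sum_l\|W^{(l)}-W_\tau^{(l)}\|_2 .
$$
Taking $1/\tau$ to be a large integer proves (16).

**Step 2: the correction can be made small.** Fix $\tau$ and $\eta'>0$. Using Lemma 3.1, choose $K$, then $D$, then $L$ so that
$$
\limsup_nQ_K(\Omega\setminus G_n)\le\eta',\qquad KD^{-1/6}\le\eta',\qquad KD^{1/3}\limsup_nP_{D,L}(\Omega\setminus G_n)\le\eta' .
$$
In expectation, nonresponse adds at most $K\rho$ to $Q(M)$ and at most $L\rho$ to $P(M)$. So, with probability tending to one,
$$
\varepsilon\le4\tau^{-c_0}\eta',\qquad P(M)\le2\eta'. \tag{17}
$$

**Step 3: length.** Take $m,\tau,t$ from Step 1 and $D,L,K$ from Step 2. Round $t$ to the grid, which changes $\chi$ by $o(1)$ uniformly. For large $n$ this is a candidate.

Bounded differences give $R_P\to r$ in probability. By (15), the left side of (5) is at most
$$
r+P(M)+5\tau^{-1}\sqrt{m\varepsilon/\kappa}+o_{\mathbb P}(1).
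$$
For small $\eta'$, (16) and (17) show that the candidate is accepted with probability tending to one. By (4) and bounded differences, its mean length is at most
$$
\ell(m,\tau,t)+\tau^{-1}\sqrt{\varepsilon/\kappa}+o_{\mathbb P}(1).
$$
The selected candidate is no longer, and all lengths are at most one. Let $n\to\infty$, then $\eta'\to0$, then $\eta\to0$.

**Step 4: estimation.** With probability tending to one, (4) holds for all choices of $D,L,K,\tau$. By Step 2, the selected value of $\tau+\varepsilon$ tends to zero in probability.

The average $n^{-2}\sum_\Omega(W-W_\tau)^2(\xi_i,\xi_j)$ has mean at most $\|W-W_\tau\|_2^2$ and terms at most $4N^2$. By bounded differences, it is within $o_{\mathbb P}(1)$ of its mean, uniformly over the at most $N$ values of $\tau$. The mean squared error therefore tends to zero in probability. Clipping cannot increase it and makes it bounded, so it also tends to zero in expectation. ∎

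## E Proof of Theorem 3.4

**Step 1: an obstructed entry cannot be told from its half-turn.** Condition on $M$, fix a $D$-obstructed pair $(i,j)$, and let $z=\xi_i+\xi_j$ modulo one. We find a translation of the $\xi$'s that sends $z$ to $z+1/2$ and changes the likelihood of the data by a factor between $3^{-D}$ and $3^D$.

If $i$ or $j$ has degree less than $D$, add $1/2$ to its latent variable. Since $1/2\le g\le3/2$, the likelihood ratio is as required.

Otherwise, consider the ordinary graph of observed entries on $\mathcal R\cup\mathcal C$. It has no walk of odd length from $i$ to $j$. There are two cases.

- If $i$ and $j$ lie in different components, add $1/2$ throughout the component of $i$.
- If they lie in the same component, that component is bipartite with $i$ and $j$ on one side. Add $1/4$ on that side and $-1/4$ on the other.

In both cases the likelihood is unchanged.

Translations preserve the law of $\xi$. Let $\Psi(z)$ take values in a normed space, and let $\widehat\Psi$ be any estimator. A change of variables gives $\mathbb E\|\widehat\Psi-\Psi(z+\frac12)\|\le3^D\,\mathbb E\|\widehat\Psi-\Psi(z)\|$. By the triangle inequality,
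$$
\mathbb E\|\widehat\Psi-\Psi(z)\|\ge\tfrac12\,3^{-D}\,\mathbb E\|\Psi(z)-\Psi(z+\tfrac12)\|. \tag{18}
$$

**Step 2: estimation.** We have $\mathbb E[A_{ij}\mid\xi_i,\xi_j]=\frac12-\frac1{4\pi}\sin2\pi z$. Apply (18) to this function and average over entries and over $M$. Jensen's inequality gives the stated risk bound.

**Step 3: prediction.** Choose $t\in(1/2,3/2)$ with $\int g\,\mathbb 1\{g\ge t\}=1-\alpha$, and put $c^*_z(y)=\mathbb 1\{g(y-z)\ge t\}$. For a valid method, let $c_{ij}(y)$ be the probability of $y\in\mathcal I_{ij}$ given the data. Let $\overline{\mathbb E}$ denote expectation averaged over $(i,j)\notin G$.

The noise at a target entry is independent of the data and the $\xi$'s. So validity gives $\overline{\mathbb E}\int(c_{ij}-c^*_z)\,g(y-z)\,dy\ge0$. Therefore
$$
t\,\overline{\mathbb E}\int(c_{ij}-c_z^*)\,dy\ \ge\ \overline{\mathbb E}\int|c_{ij}-c^*_z|\,|t-g(y-z)|\,dy. \tag{19}
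$$
The same inequality for oracle rules shows that $\int c_z^*=\ell^*(f^\circ)$. The left side of (19) is thus $t$ times the excess length.

Since $t$ is not a critical value of $g$, the set $\{|g-t|<\eta\}$ has measure at most $C_\alpha\eta$ for all $\eta>0$. Taking $\eta=\|c_{ij}-c_z^*\|_1/(2C_\alpha)$ bounds the right side of (19) below by
$$
\overline{\mathbb E}\|c_{ij}-c_z^*\|_1^2/(4C_\alpha).
$$

Finally, $c_z^*$ is the indicator of an arc of length strictly between zero and one. So $\|c_z^*-c^*_{z+1/2}\|_1$ is a positive constant depending only on $\alpha$. Applying (18) in $L^1[0,1]$ gives $\overline{\mathbb E}\|c_{ij}-c_z^*\|_1\ge c'_\alpha3^{-D}\beta$. Jensen's inequality completes the proof. ∎
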